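# A SECOND-MOMENT PROOF OF THE MINIMAX INTERVAL SCALE UNDER STRUCTURAL SUPPORT DEFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network experiment that never assigns some exposures may only bound a policy contrast. Anonymous (2026) showed that intervals covering these bounds have minimax expected length of order $D_0+M\sqrt{(1+\Delta)/(Np)}$, and gave a certified procedure with finite-sample coverage. We reprove both results from a variance bound and the Cauchy–Schwarz inequality for a random variable and an event. Applied to an estimation error, this inequality gives coverage. Applied to the derivative of a log-likelihood, it gives the lower bound. The proof dispenses with strong duality, vertex certificates, the pilot confidence event, the nearest-point estimator, and Pinsker's inequality. Its conclusions are slightly stronger: the pilot spends no error probability, the sampling term of the upper bound is halved, and the lower-bound constant improves.

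**Keywords:** partial identification; network interference; minimax interval length; weak duality; Cauchy–Schwarz inequality.

## 1 INTRODUCTION

Operational rules can exclude exposures from a network experiment. The data then determine some exposure means, while scientific restrictions confine the others. A contrast of these means is known only up to an interval, and a confidence statement for that interval must also allow for sampling error.

Anonymous (2026), the *source paper*, determines the combined cost. Its main result is the minimax length in its Theorem 5.3 and Corollary 5.1, accompanied by the coverage guarantee in its Theorem 5.1. We prove all three at full strength and give our versions the same numbers. No result of the source paper is assumed.

Three observations shorten the argument. First, coverage needs the dual multipliers to be feasible, but not optimal. The theory showing that the pilot selects optimal multipliers can therefore be omitted. Second, the projection interval attains the minimax order once it reports a single point on infeasible data. This removes the separate estimator built for the upper bound. Third, the two hard experiments are joined by a path along which every probability changes slowly. The inequality that gives coverage also bounds this rate of change.

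## 2 Related Work

**Network experiments and minimax rates.** The model, the two interval constructions, and the hard pair of experiments come from the source paper. So does the variance calculation for the estimator of Horvitz & Thompson (1952), which we repeat in full. Aronow & Samii (2017) develop such estimators for exposure mappings. Kandiros et al. (2026) study minimax theory for network experiments. Sandoval et al. (2026) obtain the $1/\sqrt{np}$ scale without interference, using Pinsker's inequality for the lower bound.

**Dual bounds and projection.** Ji et al. (2023) show that weak duality and sample splitting give valid bounds on partially identified effects, however poorly the dual solution is estimated. Our coverage proof applies their idea to the source paper's procedure. Reporting a single point on an exceptional event, to control expected length, appears in Cai & Guo (2017).

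**Two-point lower bounds.** The passage from two close distributions to a long interval follows Low (1997) and the source paper's Lemma H.9. Bounding the derivative of an expectation by Cauchy–Schwarz is the argument of Rao (1945) and Cramér (1946). Hellinger distance offers another standard route (Tsybakov, 2009, Chapter 2), and Kontorovich (2024, Theorem 3) has a sharper bound for symmetric Bernoulli products. We claim none of these tools as new. The contribution is the shorter proof assembled from them.

## 3 Framework and Identified Set

This section restates the source paper's model. All probabilities are conditional on the population and network.

**Model and support.** There are $n$ units and $R$ waves, with $N=nR$. In wave $r$, an assignment $T^{(r)}$ gives unit $i$ one of $K$ exposures, denoted $E_{ir}$. For some $M>0$, the outcomes satisfy

$$\mathbb E(Y_{ir}\mid T^{(r)})=m_i(E_{ir}),\qquad 0\le Y_{ir},\,m_i(e)\le M.$$

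Put $\mu_{0e}=n^{-1}\sum_i m_i(e)$. The probabilities $p_{ir}(e)=\mathbb P(E_{ir}=e)$ are known. They are at least $p>0$ on a set $\mathcal S$ of $s$ supported exposures, and zero elsewhere. The matrix $D$ selects the supported coordinates, and $m_0=D\mu_0$.

**Restrictions and target.** A known system $A\nu\le b$ includes the rows $0\le\nu_e\le M$ and holds at $\nu=\mu_0$. For a contrast $\ell$ and $m\in\mathcal M=\{D\nu:A\nu\le b\}$, define

$$\Theta(m)=\{\ell^\top\nu:A\nu\le b,\ D\nu=m\}=[\theta^-(m),\theta^+(m)].$$

This linear image of a nonempty compact polytope is a closed interval. Under a law $P$, the identified set is $\Theta(P)=\Theta(m_0)$. A random interval $\widehat I$ is *honest* over a class if $P\{\Theta(P)\subseteq\widehat I\}\ge1-\alpha$ for each $P$ in it. Intervals may use the known design and restrictions, as well as independent randomization.

## 4 Estimation and Dual-Feasible Inference

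Both constructions use the same estimate of $m_0$, and only its first two moments matter (Proposition 4.1). Set

$$Z_{ir}=\left(\frac{\mathbf 1\{E_{ir}=e\}Y_{ir}}{p_{ir}(e)}\right)_{e\in\mathcal S},\qquad \widehat m=\frac1N\sum_{i,r}Z_{ir},\qquad \sigma=M\sqrt{\frac{1+\Delta}{Np}}.$$

The vectors $Z_{ir}$ are assumed to have a dependency graph of degree at most $\Delta$. In particular, distinct nonadjacent vectors are independent.

**Proposition 4.1** (Two moments). *We have $\mathbb E\widehat m=m_0$ and $\operatorname{Var}(a^\top\widehat m)\le\sigma^2\|a\|_2^2$ for all $a\in\mathbb R^s$.*

**Projection.** For $\eta\in(0,1)$, let

$$J(\eta)=\left\{\ell^\top\nu:A\nu\le b,\ \|D\nu-\widehat m\|_\infty\le\sigma\sqrt{s/\eta}\right\}.$$

If no such $\nu$ exists, we report $\{0\}$. The endpoints are measurable: the set of values of $\widehat m$ admitting a feasible $\nu$ with $\ell^\top\nu\le y$ is a projection of a compact set, and likewise for $\ell^\top\nu\ge y$.

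**Hybrid evaluation.** Fix $\gamma_-,\gamma_+>0$ with $\gamma=\gamma_-+\gamma_+<1$. A pilot, independent of the $R$ waves above, makes one of two choices by any measurable rule. It may select $J(\gamma)$. Otherwise it supplies two pairs with

$$D^\top\rho_\pm-A^\top\lambda_\pm=\mp\ell,\qquad\lambda_\pm\ge0,\tag{1}$$

and the procedure reports the hull of $B_-$ and $-B_+$, where

$$B_\pm=\rho_\pm^\top\widehat m-\lambda_\pm^\top b-\tau_\pm,\qquad \tau_\pm=\sigma\|\rho_\pm\|_2\sqrt{(1-\gamma_\pm)/\gamma_\pm}.$$

The source paper's Algorithm 1 is one such rule, because its certified pairs satisfy (1). Its only other difference is the interval reported when the projection is empty.

## 5 Statistical Guarantees

Coverage (Theorem 5.1) and a deterministic width bound (Theorem 5.2) give the upper half of the minimax result. A pair of block experiments gives the lower half (Theorem 5.3), and Corollary 5.1 combines them. Complete proofs are in Appendices A and B.

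**Theorem 5.1** (Coverage without certification). *The interval $J(\eta)$ contains $\Theta(m_0)$ with probability at least $1-\eta$. Every hybrid rule covers $\Theta(m_0)$ with probability at least $1-\gamma_--\gamma_+$. Both statements hold whatever is reported when the projection is empty.*

The source paper's guarantee is $1-\beta-\gamma_--\gamma_+$, where $\beta$ is the error probability of its pilot region.

**Why the pilot cannot harm coverage.** Any pairs satisfying (1) give outer bounds on the identified set. A poor choice moves these bounds outward. Coverage can fail only through the error in $\widehat m$.

**Theorem 5.2** (Deterministic width). *Suppose $\theta^+-\theta^-\le D_0$ on $\mathcal M$, and $\theta^-$ is $\Gamma$-Lipschitz there in $\|\cdot\|_\infty$. Then, for every sample,*

$$\operatorname{diam}J(\eta)\le D_0+2\Gamma\sigma\sqrt{s/\eta}.$$

**Theorem 5.3** (Block lower bound). *Let $\alpha\in(0,1/2)$, $p\in(0,1]$, and $D_0\in[0,M]$, and let $q=1+\Delta$ divide $n$. Take $c>0$ with $\epsilon=c\sqrt{q/(Np)}\le1/4$. There are admissible block experiments $P_\pm$, with dependency degree $\Delta$ and probability $p$ for the supported target exposure, such that*

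$$\Theta(P_\pm)=M(1/2\pm\epsilon)+[0,D_0],\qquad \mathrm{KL}(P_+,P_-)\le16c^2,\qquad \mathrm{TV}(P_+,P_-)\le\frac{4c}{\sqrt3}.$$

*Every interval honest over this pair satisfies*

$$\mathbb E_{P_+}\operatorname{diam}\widehat I\ \ge\ (1-\alpha)D_0+2c\left(1-2\alpha-\frac{4c}{\sqrt3}\right)M\sqrt{\frac{1+\Delta}{Np}}.$$

*If $\operatorname{diam}\widehat I\ge D_0$ almost surely, the first term can be replaced by $D_0$.*

The source paper has $\sqrt8$ in place of $4/\sqrt3$. Since $4/\sqrt3<\sqrt8$, its statement follows throughout its range of $c$.

**Why the experiments are close.** The data consist of $k=N/q$ independent coins, each seen with probability $p$. As their bias varies, the probability of any event changes at a rate of order at most $\sqrt{kp}$. The two biases differ by order $c/\sqrt{kp}$, so the total change is of order at most $c$.

**Corollary 5.1** (Minimax length). *Fix $\alpha\in(0,1/2)$, $p\in(0,1/2]$, $K,s,M$, and $1\le\Gamma<\infty$. Let $1+\Delta$ divide $n$, and suppose $Np/(1+\Delta)\ge(1-2\alpha)^2/2$. Let $\mathcal P_N$ be a class whose members have supported probabilities at least $p$, have dependency degree at most $\Delta$, and satisfy the hypotheses of Theorem 5.2. Suppose it contains the pair of Theorem 5.3 for $c=(1-2\alpha)/(2\sqrt8)$. Then*

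$$(1-\alpha)D_0+\frac{(1-2\alpha)^2}{5}\,\sigma\ \le\ \inf_{\widehat I\text{ honest}}\ \sup_{P\in\mathcal P_N}\mathbb E_P\operatorname{diam}\widehat I\ \le\ D_0+2\Gamma\sqrt{s/\alpha}\;\sigma.$$

*The minimax length is therefore of order $D_0+M\sqrt{(1+\Delta)/(Np)}$, with constants depending only on $\alpha,s,\Gamma$.*

## 6 Discussion

Table 1 compares the two proofs. Both use Proposition 4.1 and the same hard pair.

Table 1: Remaining ingredients of each proof. Numbers in the middle column refer to the source paper.

| Claim | Source paper | This proof |
|---|---|---|
| Hybrid coverage | Pilot coverage event, convexity of LP values (H.2), weak and strong duality (H.3), vertex certificate (4.2), Cantelli's inequality (H.6) | Weak duality and Lemma A.1 |
| Upper bound | A further interval built on a measurable nearest point, with both endpoints Lipschitz; sampling term $4\Gamma\sigma\sqrt{s/\alpha}$ | The projection itself, with one endpoint Lipschitz; sampling term $2\Gamma\sigma\sqrt{s/\alpha}$ |
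| Lower bound | Bernoulli divergence bound (H.10), additivity of divergence, Pinsker's inequality, length inequality (H.9) | Lemma A.1 again, and the same length inequality |

The vertex certificate still serves a purpose. On the pilot coverage event, it ensures that the affine estimates are unbiased for the sharp endpoints. It thus concerns tightness rather than validity. The source paper's sharpness, sensitivity, and asymptotic results are not needed here and are not reproved. We do not claim that our constants are optimal.

## A Auxiliary Lemma

**Lemma A.1** (Covariance with an event). *Let $\mathbb EX=0$ and $\mathbb EX^2\le V$. For any event $H$ of probability $u$,*

$$|\mathbb E(X\mathbf 1_H)|\le\sqrt{Vu(1-u)}\le\sqrt V/2.\tag{2}$$

*In particular, $\mathbb P\{X>\sqrt{V(1-\gamma)/\gamma}\}\le\gamma$ for $\gamma\in(0,1)$, which is Cantelli's inequality.*

*Proof.* Apply Cauchy–Schwarz to $\mathbb E(X\mathbf 1_H)=\mathbb E\{X(\mathbf 1_H-u)\}$ to get (2). The tail bound is trivial if $V=0$. Otherwise take $H=\{X>\tau\}$ with $\tau=\sqrt{V(1-\gamma)/\gamma}$. Then $\tau u\le\sqrt{Vu(1-u)}$. Squaring gives $u^2\le\gamma u$, so $u\le\gamma$. □

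## B Proofs of Main Results

### B.1 Proof of Proposition 4.1

*Proof.* Conditioning on $T^{(r)}$ shows that coordinate $e$ of $Z_{ir}$ has mean $m_i(e)$. Hence $\mathbb E\widehat m=m_0$. At most one coordinate of $Z_{ir}$ is nonzero, so

$$\mathbb E(a^\top Z_{ir})^2\le M^2\sum_{e\in\mathcal S}\frac{a_e^2}{p_{ir}(e)}\le\frac{M^2\|a\|_2^2}{p}.$$

By Cauchy–Schwarz, the same quantity bounds each covariance between the variables $a^\top Z_{ir}$. At most $N(1+\Delta)$ ordered pairs have nonzero covariance. Sum over them and divide by $N^2$. □

### B.2 Proof of Theorem 5.1

*Proof.* Proposition 4.1 gives $\mathbb E\|\widehat m-m_0\|_2^2\le s\sigma^2$. By Markov's inequality, $\|\widehat m-m_0\|_\infty\le\sigma\sqrt{s/\eta}$ with probability at least $1-\eta$. On this event, every $\nu$ with $A\nu\le b$ and $D\nu=m_0$ is feasible for $J(\eta)$. Thus the projection is nonempty and contains $\Theta(m_0)$.

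For a hybrid rule, condition on the pilot. This fixes the choice and leaves the law of $\widehat m$ unchanged. The projection branch has just been treated. On the other branch, every $\nu$ with $A\nu\le b$ and $D\nu=m_0$ satisfies, by (1),

$$\mp\ell^\top\nu=\rho_\pm^\top m_0-\lambda_\pm^\top A\nu\ \ge\ \rho_\pm^\top m_0-\lambda_\pm^\top b=B_\pm+\{\tau_\pm-\rho_\pm^\top(\widehat m-m_0)\}.$$

By Proposition 4.1 and Lemma A.1, the term in braces is negative with probability at most $\gamma_\pm$. When neither term is negative, $B_-\le\ell^\top\nu\le-B_+$ for all such $\nu$. Either branch therefore fails with conditional probability at most $\gamma_-+\gamma_+$. □

### B.3 Proof of Theorem 5.2

*Proof.* If the projection is empty, the reported diameter is zero. Otherwise any two feasible vectors satisfy $\|D\nu-D\nu'\|_\infty\le2\sigma\sqrt{s/\eta}$, and

$$\ell^\top\nu-\ell^\top\nu'\le\theta^+(D\nu)-\theta^-(D\nu')\le D_0+\theta^-(D\nu)-\theta^-(D\nu')\le D_0+2\Gamma\sigma\sqrt{s/\eta}.\qquad\square$$

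### B.4 Proof of Theorem 5.3

*Proof.* **The experiments.** Split the units into blocks of size $q$. This gives $k=N/q$ block–wave pairs, and $\epsilon\sqrt{kp}=c$. For $|t|\le1/2$, define a law $Q_t$ under which these pairs are independent.

With probability $p$, a block receives exposure $e_s$. Its units then share one outcome, equal to $M$ with probability $(1+t)/2$ and to $0$ otherwise. With probability $1-p$, the block receives $e_0$ and has outcome $0$. A third exposure $e_u$ never occurs and has an arbitrary mean in $[0,D_0]$. The dependency graph is a union of $q$-cliques, so its degree is $\Delta$.

Impose only $0\le\nu\le M$ and $\nu_{e_u}\le D_0$, and take the target $\nu_{e_s}+\nu_{e_u}$. Then $\Theta(Q_t)=M(1+t)/2+[0,D_0]$. The source paper's pair is $P_\pm=Q_{\pm2\epsilon}$.

**Closeness.** Record pair $j$ as $X_j=1$, $-1$, or $0$ according as it shows $(e_s,M)$, $(e_s,0)$, or $e_0$. The vector $X$ determines the data. With $w(\pm1)=p/2$ and $w(0)=1-p$,

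$$Q_t(x)=\prod_{j=1}^kw(x_j)(1+tx_j),\qquad \frac{d}{dt}Q_t(x)=Q_t(x)\,G_t(x),\qquad G_t(x)=\sum_{j=1}^k\frac{x_j}{1+tx_j}.$$

Under $Q_t$, the summands of $G_t(X)$ are independent. Each has mean $p/2-p/2=0$ and variance

$$\frac p2\left(\frac1{1+t}+\frac1{1-t}\right)=\frac p{1-t^2}\le\frac{4p}3.$$

Let $H$ be any event, possibly involving independent randomization. Differentiating the finite sum $Q_t(H)=\sum_xQ_t(x)\,\mathbb P(H\mid X=x)$ and applying (2) gives

$$\left|\frac d{dt}Q_t(H)\right|=|\mathbb E_t(G_t\mathbf 1_H)|\le\sqrt{kp/3}.$$

Integrating over $[-2\epsilon,2\epsilon]$ proves the total variation bound:

$$|P_+(H)-P_-(H)|\le4\epsilon\sqrt{kp/3}=4c/\sqrt3.\tag{3}$$

**Length.** Let $H_\pm=\{\Theta(P_\pm)\subseteq\widehat I\}$. The two identified sets have length $D_0$ and are offset by $2M\epsilon=2c\sigma$. Hence

$$\operatorname{diam}\widehat I\ \ge\ D_0\mathbf 1_{H_+}+2c\sigma\,(\mathbf 1_{H_+}+\mathbf 1_{H_-}-1).\tag{4}$$

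Indeed, if both events occur, the diameter is at least $D_0+2c\sigma$. If not, the last term is nonpositive. Honesty and (3) give $P_+(H_+)\ge1-\alpha$ and $P_+(H_-)\ge1-\alpha-4c/\sqrt3$. Taking the $P_+$-expectation of (4) proves the length bound. If the diameter is at least $D_0$ almost surely, (4) holds with $D_0$ in place of $D_0\mathbf 1_{H_+}$.

**Divergence.** The length bound did not use the Kullback–Leibler claim, which remains to be checked. The likelihood ratio of $P_+$ to $P_-$ is $\{(1+2\epsilon)/(1-2\epsilon)\}^{\sum_jX_j}$, and $\mathbb E_{P_+}X_j=2p\epsilon$. Using $\log y\le y-1$ and $\epsilon\le1/4$,

$$\mathrm{KL}(P_+,P_-)=2kp\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{8kp\epsilon^2}{1-2\epsilon}\le16c^2.\qquad\square$$

### B.5 Proof of Corollary 5.1

*Proof.* Theorems 5.1 and 5.2 show that $J(\alpha)$ is honest and satisfies the upper bound. For $c=(1-2\alpha)/(2\sqrt8)$, the condition on $N$ is exactly $\epsilon\le1/4$. An interval honest over $\mathcal P_N$ is honest over $P_\pm$, so Theorem 5.3 applies. Its coefficient of $\sigma$ is

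$$2c\left(1-2\alpha-\frac{4c}{\sqrt3}\right)=\frac{1-1/\sqrt6}{\sqrt8}\,(1-2\alpha)^2\ \ge\ \frac{(1-2\alpha)^2}{5}.\qquad\square$$
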